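# A Short Proof of Feature Non-degeneracy in $L$-Layer Infinite-Width Neural Networks under $\mu$ Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yang, Zhao and Gu (2025) showed that an infinite-width multilayer perceptron (MLP) under the Maximal Update parametrization ($\mu$P) keeps linearly independent features at every step of gradient descent. We give a shorter proof. A change of variables shows that the outputs of the hidden weight matrices can be treated as free real variables, provided that the inputs to each matrix are linearly independent as functions of those variables. Checking this condition takes two differentiations. The proof needs no filtrations or conditional distributions, allows arbitrary mini-batches, and assumes less about the data and the activation. We also correct one clause of the original statement: the first-layer pre-activations are linearly independent exactly when the inputs are.

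## 1 Introduction

Convergence proofs for wide neural networks commonly rest on the linear independence of the features of the training inputs. Under the neural tangent parametrization (Jacot et al., 2018), the features do not move in the infinite-width limit, so independence has to be checked only at initialization. Under $\mu$P (Yang & Hu, 2021), the features move by a constant amount and could in principle collapse.

Chen et al. (2025) showed that no collapse occurs at any finite time. Their proof, the only one we know, follows the training algorithm through a pair of filtrations. Each iteration requires four conditioning arguments, two for the forward pass and two for the backward pass. This suggests a question:

> *Can non-degeneracy be read directly from the formulas of backpropagation?*

We show that it can. Our contributions are the following.

- We prove the theorem from two elementary lemmas. The first is a change of variables for Gaussian vectors and does not mention networks. The second concerns explicit functions and involves no probability. The complete argument is Appendix B.
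- We weaken the hypotheses. Inner products of inputs need not be distinct, and the product condition on the activation is not needed. Any activation with the usual smoothness is allowed if it is neither affine nor constant on an interval.
- We determine the linear relations among the first-layer pre-activations, for which the original statement fails when the inputs are linearly dependent.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $V_{<k}=(V_0,\dots,V_{k-1})$. Time indices start at $0$. Random variables are *linearly independent* if no nontrivial linear combination of them vanishes almost surely (a.s.). Functions are linearly independent if no such combination vanishes identically.

## 2 Related Work

**Tensor Programs.** Yang & Hu (2021) derived the infinite-width limit of $\mu$P training, and Altrock & Dereich (2026) give an operator representation of it. This limit is the object that the theorem describes, and it is the only result about networks that we import. The theorem itself is due to Chen et al. (2025). We use none of their lemmas, but we keep three of their ideas: treating all time steps together, passing independence to the Gaussian terms through their covariance, and moving the first layer through a sample with nonzero error signal.

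**Approximate Message Passing.** Non-degeneracy of recursively defined Gaussian covariances also arises in state evolution. Feng et al. (2021, Lemma 2.2) obtain it from non-constant nonlinearities, and Fan (2020, Theorem 4.3) from a linear independence assumption. Yang (2020) uses Gaussian densities to turn almost sure linear relations into exact ones. Our Lemma B.1 belongs to this circle of ideas.

**Independence of Neurons.** Restricting ridge functions to a generic line is a standard device; see, for example, Zhang et al. (2023). Appendix C, which the main proof does not need, uses the classical Fourier argument for the independence of translates (see Edgar & Rosenblatt, 1979).

## 3 Preliminaries

Consider an MLP of width $n$ with $L\ge2$ hidden layers:
$$
h^1=W^1\xi,\qquad x^l=\phi(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad f(\xi)=W^{L+1}x^L .
$$
Under $\mu$P, the input, hidden and output weights start as independent centered Gaussians with variances $1$, $n^{-1}$ and $n^{-2}$. Their learning rates are $\eta n$, $\eta$ and $\eta/n$, where $\eta>0$. The training samples are $(\xi_i,y_i)$ for $i\in[m]$, with $\xi_i\in\mathbb R^d$. The loss $\mathcal L$ is continuously differentiable in its first argument. We fix any sequence of mini-batches $\mathcal B_t\subseteq[m]$; gradient descent is the case $\mathcal B_t=[m]$.

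As $n\to\infty$, a typical coordinate of a hidden vector $z$ is described by a random variable $Z^z$. With $dx^l=n\nabla_{x^l}f$ and $dh^l=n\nabla_{h^l}f$, we abbreviate
$$
H^l_{t,i}=Z^{h^l_t(\xi_i)},\quad X^l_{t,i}=Z^{x^l_t(\xi_i)},\quad B^l_{t,i}=Z^{dx^l_t(\xi_i)},\quad D^l_{t,i}=Z^{dh^l_t(\xi_i)}.
$$
Likewise, $w_t\in\mathbb R^d$ describes a row of $W^1_t$, and $a_t\in\mathbb R$ describes an entry of $nW^{L+1}_t$.

**Definition 3.1** (infinite-width limit; Yang & Hu, 2021). The outputs and error signals are the deterministic numbers
$$
\mathring f_t(\xi_i)=\mathbb E[a_tX^L_{t,i}],\qquad \mathring\chi_{t,i}=\mathcal L'(\mathring f_t(\xi_i),y_i)\,\mathbf 1\{i\in\mathcal B_t\}.
$$
The vector $(w_0,a_0)$ is standard Gaussian, and
$$
X^l_{t,i}=\phi(H^l_{t,i}),\qquad D^l_{t,i}=B^l_{t,i}\,\phi'(H^l_{t,i}),\qquad H^1_{t,i}=\langle w_t,\xi_i\rangle,\qquad B^L_{t,i}=a_t, \tag{1}
$$
$$
w_{t+1}=w_t-\eta\sum_i\mathring\chi_{t,i}D^1_{t,i}\,\xi_i,\qquad a_{t+1}=a_t-\eta\sum_i\mathring\chi_{t,i}X^L_{t,i}. \tag{2}
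$$

**Forward Pass.** For $2\le l\le L$,
$$
H^l_{t,i}=\hat H^l_{t,i}+\sum_{s<t}\sum_j\alpha^l_{ti,sj}D^l_{s,j},\qquad \mathbb E[\hat H^l_{t,i}\hat H^l_{s,j}]=\mathbb E[X^{l-1}_{t,i}X^{l-1}_{s,j}]. \tag{3}
$$

**Backward Pass.** For $1\le l\le L-1$,
$$
B^l_{t,i}=\hat B^l_{t,i}+\sum_{s\le t}\sum_j\gamma^l_{ti,sj}X^l_{s,j},\qquad \mathbb E[\hat B^l_{t,i}\hat B^l_{s,j}]=\mathbb E[D^{l+1}_{t,i}D^{l+1}_{s,j}]. \tag{4}
$$

The families $\hat H^2,\dots,\hat H^L,\hat B^1,\dots,\hat B^{L-1}$ are centered Gaussian, possibly degenerate. They are independent of one another and of $(w_0,a_0)$. The coefficients $\alpha$ and $\gamma$ are deterministic, and Appendix A records their values.

We call step $t$ *idle* if $\mathring\chi_{t,i}=0$ for all $i$. An idle step changes no weight, so it can be deleted from the run (Appendix A).

## 4 Main Results

We begin with the conditions on the inputs and on the activation.

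**Assumption 4.1.** We have $\langle\xi_i,\xi_j\rangle\ne0$ for all $i,j$, and $\xi_i\neq\pm\xi_j$ for $i\ne j$.

**Assumption 4.2.** The activation has the following properties.

- (a) $\phi$ is $C^2$, with $\phi'$ and $\phi''$ bounded.
- (b) $\phi$ is not constant on any open interval.
- (c) If $\beta_1,\dots,\beta_r$ are nonzero and have distinct absolute values, then the functions $u\mapsto\phi'(\beta_iu)$ are linearly independent.

**Remark 4.3** (the original hypotheses). Chen et al. assume (a), that $\phi$ and $\phi'$ have countable level sets, and that $\phi$ is "GOOD". Countable level sets give (b). The GOOD property has two parts:

- $\sum_i c_i\phi(\beta_iu+\tau_i)$ is non-constant whenever the $|\beta_i|$ are distinct and some $c_i\beta_i\neq0$;
- no product $(r_1+\phi)(r_2+\phi')$ is almost everywhere constant.

The first part gives (c), because $\sum_ic_i\phi'(\beta_iu)\equiv0$ makes $\sum_i(c_i/\beta_i)\phi(\beta_iu)$ constant. We do not use the second part.

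For the data, they assume that $\langle\xi_i,\xi_j\rangle\ne0$ for $i\ne j$, and that $|\langle\xi_i,\xi_j\rangle|\ne|\langle\xi_i,\xi_k\rangle|$ for distinct $i,j,k$. This implies Assumption 4.1, except for the data sets $\{0\}$ and $\{\xi,-\xi\}$, on which the three-point condition is vacuous. These two sets have to be excluded: with $\phi=\tanh$, every feature is an odd function of the input, so independence fails in every layer.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, the following hold at every time $T\ge0$.*

1. *For $2\le l\le L$, the pre-activations $\{H^l_{T,i}\}_{i\in[m]}$ are linearly independent. For $l=1$, we have $\sum_ic_iH^1_{T,i}=0$ a.s. if and only if $\sum_ic_i\xi_i=0$.*
2. *For $1\le l\le L$, the post-activations $\{X^l_{T,i}\}_{i\in[m]}$ are linearly independent.*
3. *If no step before $T$ is idle, then for each $l$ the whole family $\{X^l_{t,i}\}_{t\le T,\,i\in[m]}$ is linearly independent, and the Gaussian terms in (3) and (4) up to time $T$ are jointly non-degenerate.*

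Parts 1 and 2 are the main theorem of Chen et al., with the correction explained next. Part 3 is the non-degeneracy across time that their proof addresses.

**Remark 4.5** (the first layer). The original statement asserts that the pre-activations are independent for $l=1$ as well. Since $H^1_{T,i}=\langle w_T,\xi_i\rangle$, this is impossible when $m>d$. For example, the scalar inputs $1,2,3$ satisfy the original data assumption, yet $H^1_{T,1}+H^1_{T,2}=H^1_{T,3}$. Part 1 proves this clause in every case where it is true. All the other clauses hold with no restriction on $m$ and $d$.

The convergence statement of Chen et al. follows.

**Corollary 4.6.** *Under the same assumptions, suppose that the weights do not change from time $T$ on. Then $\mathcal L'(\mathring f_T(\xi_i),y_i)=0$ for all $i\in\bigcup_{t\ge T}\mathcal B_t$. If these batches cover $[m]$ and $\mathcal L$ is convex in its first argument, then $\mathring f_T$ is a global minimizer of the training loss.*

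## 5 Key Techniques and Analysis

This section explains the idea. The full proof is in Appendix B.

### 5.1 Technical Challenges

As functions of the Gaussian terms $\hat H$ and $\hat B$, the features are deeply nested expressions. The history sums in (3) and (4) are not small, and their coefficients depend on the entire network. Chen et al. control these sums by conditioning on the past and isolating the newest Gaussian. That Gaussian enters differently in four parts of the network, which leads to their four steps.

### 5.2 The Free Variable View

We use different coordinates. Fix $T$ and form the *trajectory* $V=(V_0,V_1,\dots,V_N)$. It begins with $V_0=(w_0,a_0)$. It then lists, for $t=0,\dots,T$ in turn, the scalar entries of
$$
H^2_t,\ \dots,\ H^L_t,\ B^{L-1}_t,\ \dots,\ B^1_t . \tag{5}
$$
This is the order in which backpropagation computes them.

Hold the numbers $\mathring\chi,\alpha,\gamma$ at their true values. Then (1) and (2) alone express $w_t$, $a_t$ and all features and gradients as continuous functions of $V$. The history sums appear only in the map from $V$ to the Gaussian terms. That map is a triangular shear, so it preserves Lebesgue measure whatever the coefficients are.

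### 5.3 From Free Variables to Non-degeneracy

Lemma B.1 reduces the theorem to the linear independence of the families $X^l$ and $D^l$ as *functions* of $V$. We may test an identity between functions at any point we like. In the first layer, we test it where all backward signals vanish, so that the weights have not moved at all. The table shows what this replaces.

| Task | Chen et al. (2025) | This paper |
|---|---|---|
| History terms | Two filtrations | One shear |
| Interior layers | Two conditioning arguments | Functions of disjoint variables |
| Last layer | Conditioning, a level-set lemma and a product lemma | One derivative in $a_0$ |
| First layer | Conditioning, with distinct inner products | One derivative at zero backward signal |
| From Gaussian terms to features | A further conditioning argument | Immediate from the density of $V$ |

The only induction left is the one inside Lemma B.1. It treats all layers, both passes and the initialization alike.

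## 6 Conclusion and Future Work

Feature non-degeneracy under $\mu$P follows from one fact: once idle steps are removed, the training trajectory has an everywhere positive density. Like the original theorem, this is a qualitative statement about finite times. Convergence that occurs only as $t\to\infty$ would require further control, such as a lower bound on the feature Gram matrices that is uniform in time. We leave this open.

## A More Details for $\mu$P Parametrization

Chen et al. write the forward pass in terms of the increments $\delta x_t=x_t-x_{t-1}$. We use the cumulative form, in which
$$
\hat H^l_{t,i}=\hat Z^{W^l_0x^{l-1}_0(\xi_i)}+\sum_{s=1}^t\hat Z^{W^l_0\delta x^{l-1}_s(\xi_i)},\qquad \hat B^l_{t,i}=\hat Z^{W_0^{l+1\top}dh^{l+1}_t(\xi_i)}.
$$
The coefficients in (3) and (4) are
$$
\alpha^l_{ti,sj}=\mathbb E\frac{\partial X^{l-1}_{t,i}}{\partial\hat B^{l-1}_{s,j}}-\eta\mathring\chi_{s,j}\,\mathbb E[X^{l-1}_{s,j}X^{l-1}_{t,i}],
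$$
$$
\gamma^l_{ti,sj}=\mathbb E\frac{\partial D^{l+1}_{t,i}}{\partial\hat H^{l+1}_{s,j}}-\mathbf 1\{s<t\}\,\eta\mathring\chi_{s,j}\,\mathbb E[D^{l+1}_{s,j}D^{l+1}_{t,i}].
$$
Here each variable is differentiated as the expression in the Gaussian terms that the recursion builds.

The link to finite networks is the Master Theorem of Yang & Hu (2021, Theorem 7.4 of the arXiv version). Under Assumption 4.2(a), over any fixed number of steps, it gives
$$
f_t(\xi_i)\to\mathring f_t(\xi_i),\qquad n^{-1}z^\top z'\to\mathbb E[Z^zZ^{z'}]
$$
almost surely as $n\to\infty$, for any two feature or gradient vectors $z,z'$. It asserts nothing about non-degeneracy.

**Idle steps.** The recursion depends on the loss and the batches only through the numbers $\mathring\chi_{t,i}$. It is therefore also the limit of the finite network updated with these prescribed numbers as its error signals. In that network, an idle step changes no weight. Deleting the step thus leaves the later outputs and feature Gram matrices unchanged, and the same holds for their limits. Linear relations among features are determined by these Gram matrices.

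## B Proof of Theorem 4.4

We prove two lemmas and then combine them. We use the following fact twice.

> $(\ast)$ If a random vector $V$ has an everywhere positive density, then linearly independent continuous functions of $V$ are linearly independent random variables.

Indeed, a continuous function that is nonzero at one point is nonzero on an open set, and that set has positive probability.

**Lemma B.1.** *Let $V_0$ be a standard Gaussian vector, and let $G=(G_1,\dots,G_N)$ be a centered Gaussian vector independent of $V_0$. Partition $[N]$ into classes. Suppose that, for continuous functions $R_k$ and $F_k$,*
$$
V_k=G_k+R_k(V_{<k}),\qquad
\mathbb E[G_jG_k]=\begin{cases}\mathbb E[F_j(V_{<j})F_k(V_{<k})]&\text{if $j,k$ are in the same class},\\ 0&\text{otherwise.}\end{cases}
$$
*If the functions $v\mapsto F_k(v_{<k})$ in each class are linearly independent, then $G$ is non-degenerate and $V=(V_0,\dots,V_N)$ has an everywhere positive density.*

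*Proof.* Suppose that $V_{<k}$ has an everywhere positive density, as it does for $k=1$. The covariance matrix of $(G_1,\dots,G_k)$ is block diagonal with respect to the classes. Each block is the Gram matrix of linearly independent continuous functions of $V_{<k}$, so it is positive definite by $(\ast)$. Hence $(V_0,G_1,\dots,G_k)$ has an everywhere positive Gaussian density $p$.

This vector is the image of $(V_0,\dots,V_k)$ under the map
$$
\Phi(v)=\bigl(v_0,\ v_1-R_1(v_{<1}),\ \dots,\ v_k-R_k(v_{<k})\bigr).
$$
The map translates each coordinate by a function of the earlier ones. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. So $(V_0,\dots,V_k)$ has density $p\circ\Phi>0$, which completes the induction. $\square$

In the next lemma, the entries of the trajectory $V$ from Section 5.2 are free real variables. All other quantities are the functions of $V$ defined by (1) and (2), with the numbers $\mathring\chi_{t,i}$ held fixed.

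**Lemma B.2.** *Suppose that Assumptions 4.1 and 4.2 hold and that no step before $T$ is idle. Then each of the following families of functions is linearly independent:*
$$
\{X^l_{t,i}\}_{t\le T,\,i\in[m]}\quad(1\le l\le L),\qquad \{D^l_{t,i}\}_{t\le T,\,i\in[m]}\quad(2\le l\le L).
$$

*Proof.* By Assumption 4.2(c) with $(\beta_1,\beta_2)=(1,2)$, neither $\phi'$ nor $\phi$ is constant.

**Disjoint variables.** Non-constant functions of pairwise disjoint sets of variables are linearly independent, as one sees by varying one set at a time. This covers $X^l_{t,i}=\phi(H^l_{t,i})$ for $2\le l\le L$, and $D^l_{t,i}=B^l_{t,i}\phi'(H^l_{t,i})$ for $2\le l<L$.

**The family $D^L$.** We have $D^L_{t,i}=a_t\phi'(H^L_{t,i})$, and by (2) the difference $a_t-a_0$ depends only on the variables $H^L_{s,j}$. Thus $\partial D^L_{t,i}/\partial a_0=\phi'(H^L_{t,i})$. These derivatives are non-constant functions of distinct variables. They are therefore linearly independent, and so are the $D^L_{t,i}$.

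**The family $X^1$.** Suppose that there is a nontrivial linear relation. Let $t$ be the latest time that occurs in it, and write its time-$t$ part as $\psi(w_t)$, where
$$
\psi(w)=\sum_ic_i\,\phi(\langle w,\xi_i\rangle),\qquad c\neq0 .
$$
We claim that, for some $k\in[m]$,
$$
\langle\nabla\psi(w),\xi_k\rangle=\sum_ic_i\langle\xi_i,\xi_k\rangle\,\phi'(\langle w,\xi_i\rangle)=0\qquad\text{for all }w\in\mathbb R^d. \tag{6}
$$
If $t=0$, then $\psi\equiv0$ and any $k$ works. If $t\ge1$, choose $k$ with $\mathring\chi_{t-1,k}\ne0$. Put $w_0=w$ and $B^1_{t-1,k}=b$, and set every other $B^1_{s,j}$ to zero. By (1) and (2),
$$
w_0=\dots=w_{t-1}=w,\qquad w_t=w-b\,\eta\mathring\chi_{t-1,k}\,\phi'(\langle w,\xi_k\rangle)\,\xi_k .
$$
The earlier terms of the relation do not depend on $b$, so neither does $\psi(w_t)$. Differentiating at $b=0$ gives
$$
\phi'(\langle w,\xi_k\rangle)\,\langle\nabla\psi(w),\xi_k\rangle=0 .
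$$
Since $\xi_k\ne0$, Assumption 4.2(b) shows that the first factor is nonzero for a dense set of $w$. Now (6) follows by continuity.

Choose $\theta\in\mathbb R^d$ orthogonal to none of the finitely many nonzero vectors $\xi_i$ and $\xi_i\pm\xi_j$ with $i\ne j$. The numbers $\beta_i=\langle\theta,\xi_i\rangle$ are then nonzero and have distinct absolute values. Put $w=u\theta$ in (6). Assumption 4.2(c) gives $c_i\langle\xi_i,\xi_k\rangle=0$ for every $i$. Hence $c=0$ by Assumption 4.1, a contradiction. $\square$

*Proof of Theorem 4.4.* After deleting idle steps, we may assume that no step before $T$ is idle. Apply Lemma B.1 to the trajectory $V$, with one class for each Gaussian family $\hat H^l$ or $\hat B^l$:

- For $V_k=H^l_{t,i}$, take $G_k=\hat H^l_{t,i}$ and $F_k=X^{l-1}_{t,i}$, and let $R_k$ be the sum in (3).
- For $V_k=B^l_{t,i}$, take $G_k=\hat B^l_{t,i}$ and $F_k=D^{l+1}_{t,i}$, and let $R_k$ be the sum in (4).

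The weights $w_t$ and $a_t$ involve only $V_0$ and entries from times before $t$. So, in the order (5), $F_k$ and $R_k$ are continuous functions of $V_{<k}$. Lemma B.2 gives the independence required in each class. Therefore the Gaussian terms are jointly non-degenerate and $V$ has an everywhere positive density.

By $(\ast)$ and Lemma B.2, the random variables $\{X^l_{t,i}\}_{t\le T,\,i\in[m]}$ are linearly independent for each $l$. This proves parts 2 and 3.

For $l\ge2$, the $H^l_{T,i}$ are distinct coordinates of $V$, so they are linearly independent. For $l=1$, we have $\sum_ic_iH^1_{T,i}=\langle w_T,\sum_ic_i\xi_i\rangle$, which vanishes if $\sum_ic_i\xi_i=0$. Conversely, if it vanishes a.s., then it vanishes identically as a function of $V$. Setting all $B^1_{s,j}$ to zero makes $w_T=w_0$ an arbitrary vector, so $\sum_ic_i\xi_i=0$. This proves part 1. $\square$

### Proof of Corollary 4.6

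For $t\ge T$, the equality $a_{t+1}=a_t$ and (2) give $\sum_i\mathring\chi_{t,i}X^L_{t,i}=0$ a.s. By part 2 of Theorem 4.4, step $t$ is idle. Hence $\mathring f_t(\xi_i)=\mathring f_T(\xi_i)$ for all $t\geq T$ and all $i$. For $i\in\mathcal B_t$, it follows that $\mathcal L'(\mathring f_T(\xi_i),y_i)=\mathring\chi_{t,i}=0$. If this holds for every $i$ and the loss is convex in its first argument, then each term of the training loss is at its minimum. $\square$

## C Activation Functions with the Dilation Property

By Remark 4.3, Appendix B already covers every activation allowed by Chen et al. They verify their condition for individual activations through tail estimates. For Assumption 4.2(c), no such verification is needed.

**Proposition C.1.** *If $\phi$ satisfies Assumption 4.2(a) and is not affine, then it satisfies Assumption 4.2(c).*

*Proof.* Suppose that $\sum_jc_j\phi'(\beta_ju)\equiv0$, where the $\beta_j$ are nonzero and have distinct absolute values. Subtracting the value at $u=0$ shows that $\phi'-\phi'(0)$ satisfies the same relation. So do its even and odd parts. At least one of these parts is nonzero; call it $g$. By Assumption 4.2(a), $|g(u)|\le C\min(|u|,1)$ for some constant $C$. Hence $q(z)=e^{-z/2}g(e^z)$ is continuous, integrable and not identically zero.

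Put $\tau_j=\log|\beta_j|$. These numbers are distinct. By parity, $g(\beta_ju)=\epsilon_jg(|\beta_j|u)$ with $\epsilon_j=\pm1$. At $u=e^z$, the relation becomes
$$
\sum_jc_j\epsilon_je^{\tau_j/2}q(z+\tau_j)=0 .
$$
Taking Fourier transforms gives
$$
\hat q(\omega)\sum_jc_j\epsilon_je^{\tau_j/2}e^{\mathrm i\tau_j\omega}=0\qquad\text{for all }\omega\in\mathbb R .
$$
The function $\hat q$ is continuous and not identically zero, so the sum vanishes on an interval. Exponentials with distinct frequencies are linearly independent on any interval. Thus every $c_j$ is zero. $\square$

In particular, sigmoid, $\tanh$, softplus, SiLU and GeLU all satisfy Assumption 4.2, since each is real analytic, is not affine, and has bounded first and second derivatives.
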